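# Total Variation Suffices: Sharp Learning Error Bounds for the Generative Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative Cramér-Rao bound (GCRB) of Habi, Messer and Bresler replaces an unknown measurement model by a learned one. Its error guarantee requires a bounded true score and depends on the error of the learned score, which likelihood training does not control. We remove both restrictions. Suppose that the square root of the true density has $\beta>1$ derivatives in quadratic mean, and that the learned model is within total variation $\tau$ near the parameter of interest. We recover the Fisher information from the learned model, which need not be differentiable, with error $O(\tau^{1-1/\beta}\log(1/\tau))$ for $\beta\le2$ and $O(\tau^{\beta/(\beta+2)})$ for $\beta>2$. If the score has more than $2\beta$ moments, the error is $O(\tau^{1-1/\beta})$. The original GCRB attains the same rates when the generator is equally smooth. All these rates are optimal, including the logarithm. We also bound the error for a finite training set, and derive a valid variance bound that needs no regularity of the true model.

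**Index Terms:** CRB, Fisher information, generative models, normalizing flows, total variation.

## I. Introduction

The Cramér-Rao bound (CRB) is the inverse of the Fisher information matrix (FIM) $F_R(\theta)$, so computing it requires the likelihood. Habi, Messer and Bresler [1] proposed to learn the likelihood with a conditional normalizing flow. The FIM $F_G$ of the flow is called the GFIM, and its inverse is the GCRB. Their main result [1, Theorem III.2] states that if the true score is bounded in norm by $C_R$, then

$$\|F_R-F_G\|\le\eta:=2C_R^2\,\mathrm{TV}+2\big(\|F_G\|\,\mathrm I_F\big)^{1/2}+\mathrm I_F. \tag{1}$$

Here $\mathrm{TV}$ is the total variation distance between the two models, and $\mathrm I_F$ is the mean squared difference of their scores under the learned model.

This guarantee has two limitations. First, the score is unbounded even in Gaussian noise, as Scope Crafts, Zhang and Zhao point out [2]. Second, the flow is trained by maximum likelihood, which controls $\mathrm{TV}$ but not $\mathrm I_F$. Thus (1) is informative only if the derivative of the likelihood is already known to be accurate.

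Later guarantees for learned Bayesian bounds [2], [3] also pass through a score error, and they use score matching to control it. Sub-Gaussian scores are allowed in [2]. The continuity bounds for quantum Fisher information in [4] likewise involve the distance between derivatives. Divergence-based estimators [5], [6] avoid scores, but they sample the true model at perturbed parameters. Bounds under misspecification [7], [8] concern the performance of estimators built on a wrong model. To our knowledge, none of this work determines how accurately an approximation in total variation fixes the FIM.

We answer this question up to constants. Our contributions are as follows.

- We bound the FIM error by a function of total variation alone, with no bounded score and no $\mathrm I_F$. The bound holds for a new derivative-free GFIM with any generator, and for the original GFIM with a smooth generator.
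- We prove a matching lower bound for every smoothness order and tail index. We also give examples in which (1) is as large as the square root of our bound.
- We address two questions left open in [1]: the effect of limited data and network capacity, and how to make the GCRB a valid lower bound.

In exchange, we assume smoothness of the true model and accuracy of the generator on a neighborhood of $\theta$. Our hypotheses and those of (1) are therefore not nested. Section III-B shows that neither assumption can be dropped once $\mathrm I_F$ is removed.

Trading smoothness for accuracy of a derivative is the classical idea of Landau and Kolmogorov [9]. Applied to root densities, it gives only $\tau^{(1-1/\beta)/2}$. The sharp rates come from choosing the interpolation nodes and the step size separately for each measurement.

Section II presents the problem and the method, and Section III states the results. Section IV gives examples, Section V concludes, and Section VI contains the proofs.

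## II. A Derivative-Free Generative Cramér-Rao Bound

### A. Notation

Measurements $r$ lie in a $\sigma$-finite measure space $(\Upsilon,\mu)$, such as $\mathbb R^d$ or a discrete set. The norms of $L^1(\mu)$ and $L^2(\mu)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. The Euclidean and spectral norms are $\|\cdot\|$, and $\preceq$ is the semidefinite order. Constants $c,C>0$ may change from line to line.

### B. Data Model and Problem Statement

Let $\Theta\subset\mathbb R^k$ be open. The true density is $p(r;\theta)$ and the learned density is $q(r;\theta)$, both jointly measurable. We allow $q$ to have mass at most one, which covers the trimmed generator of [1]. Put

$$\mathrm{TV}(\theta)=\tfrac12\|p(\cdot;\theta)-q(\cdot;\theta)\|_1 .$$

Fix $\theta$, and choose units so that the closed unit ball around it lies in $\Theta$. For a unit vector $w$ and $|t|\le1$, write

$$u_t=\sqrt{p(\cdot;\theta+tw)},\qquad v_t=\sqrt{q(\cdot;\theta+tw)} .$$

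Fix $\beta>1$ and let $n=\lceil\beta\rceil-1$.

**Assumption II.1 (Smoothness).** The model $p$ is *$(\beta,M)$-smooth at $\theta$*. This means that there is a score vector $S_R(r)$ with the following property. For each unit $w$, some polynomial $U$ of degree at most $n$, with coefficients in $L^2(\mu)$, satisfies

$$\|u_t-U(t)\|_2\le M|t|^\beta\quad(|t|\le1),\qquad U'(0)=\dot u:=\tfrac12(w^TS_R)\,u_0 .$$

For $\beta\le2$, this is differentiability in quadratic mean [10, Ch. 7] with a rate. No smoothness in $r$ is required. The FIM is $F_R=\int S_RS_R^T\,p\,d\mu$, so $w^TF_Rw=4\|\dot u\|_2^2$.

When $q$ is smooth in the same sense, we define $S_G$, $\dot v$ and $F_G$ in the same way. For a trimmed flow, this $F_G$ is the matrix in (1). A $C^{n+2}$ flow with Gaussian base, trimmed to a compact set, is $(\beta,M)$-smooth for some $M$.

To describe the benefit of light tails, we say that the score has *tail index $\alpha$ with constant $K$* if, for all unit $w$,

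$$\big\|\dot u\,\mathbf 1\{|\dot u|>\lambda u_0\}\big\|_2\le K\lambda^{1-\alpha}\qquad(\lambda>0). \tag{2}$$

By Markov's inequality, $\mathbb E|w^TS_R|^{2\alpha}\le K^2$ is sufficient. Lemma III.1 shows that (2) is automatic for $\alpha=\min(\beta,2)$. We therefore always take $\alpha\ge\min(\beta,2)$.

**Problem 1.** Given $q$ and $\tau\in(0,1]$ such that

$$\mathrm{TV}(\theta')\le\tau\quad\text{whenever }\|\theta'-\theta\|\le1, \tag{3}$$

approximate $F_R(\theta)$, and hence the CRB.

### C. Method

An error in a density distorts its square root most where the density is small. We therefore differentiate using only the larger values.

For $h\in(0,1]$, take the $2n+1$ nodes $t=ih/n$, $|i|\le n$. At each $r$, keep the $n+1$ nodes where $v_t(r)$ is largest, breaking ties by index. Interpolate these values by a polynomial of degree at most $n$, and let $D_h(r)$ be its derivative at $t=0$.

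**Algorithm 1 (information in direction $w$).**

1. Set
$$h_0=\tau^{1/(\beta+\min(\alpha,\beta))},\qquad h_j=2^{-j}h_0,\qquad\lambda_j=(h_j^\beta/\tau)^{1/\alpha}.$$
Let $J\ge0$ be the largest index with $h_J\ge\tau^{1/\beta}$.
2. Compute the pilot derivative $g=D_{h_0}$.
3. Let $j(r)$ be the largest $j\in\{1,\dots,J\}$ with $|g(r)|\le\lambda_jv_0(r)$. If there is none, set $j(r)=0$.
4. Put $f(r)=2g(r)D_{h_{j(r)}}(r)-g(r)^2$, and return $Q(w)=4\int f\,d\mu$.

Thus measurements with a large apparent score receive a long step. Step 4 has the form of the usual one-step correction for a quadratic functional [11].

The *derivative-free GFIM* $\tilde F_G$ is obtained by polarization:

$$[\tilde F_G]_{aa}=Q(e_a),\qquad[\tilde F_G]_{ab}=Q\Big(\frac{e_a+e_b}{\sqrt2}\Big)-\frac{Q(e_a)+Q(e_b)}2\quad(a\ne b). \tag{4}$$

Each direction uses $O(\log(e/\tau))$ nodes, and $|f|\le Ch_J^{-2}\sum_tv_t^2$, where the sum is over those nodes. Importance sampling from the mixture of the generator over the nodes therefore evaluates $Q(w)$ as the mean of a bounded variable, without trimming.

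## III. Theoretical Properties

### A. Learning Error

We first note that smoothness and nonnegativity already constrain the tails of the score. The mechanism is that of the inequalities of Glaeser [12] and Lions and Villani [13].

**Lemma III.1.** Under Assumption II.1, $\|\dot u\|_2\le C$, and (2) holds with $\alpha=\min(\beta,2)$. Both $C$ and $K$ depend only on $\beta$ and $M$.

Define

$$\omega(\tau)=\begin{cases}\tau^{1-1/\beta},&\alpha>\beta,\\ \tau^{1-1/\beta}\log(e/\tau),&\alpha=\beta,\\ \tau^{1-2/(\alpha+\beta)},&\alpha<\beta.\end{cases}$$

**Theorem III.2 (Learning Error).** Suppose that Assumption II.1, (2) and (3) hold. There is a constant $C=C(\beta,\alpha,M,K)$, independent of $k$ and of the measurement space, with the following properties.

(a) For every generator and every unit $w$,
$$|Q(w)-w^TF_Rw|\le C\omega(\tau),\qquad\text{and hence}\qquad\|\tilde F_G-F_R\|\le2kC\omega(\tau).$$

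(b) If $q$ is also $(\beta,M)$-smooth at $\theta$, then the original GFIM satisfies
$$\|F_G-F_R\|\le C\omega(\tau).$$

In particular, with no moment assumption, both parts hold with $\omega(\tau)=\tau^{1-1/\beta}\log(e/\tau)$ for $\beta\le2$, and with $\omega(\tau)=\tau^{\beta/(\beta+2)}$ for $\beta>2$.

The proof is in Section VI-B. Part (b) bounds the same quantity as (1), and the matrix $F_G$ is computed without knowing $\tau$, $\beta$ or $\alpha$.

**Corollary III.2.1.** In the setting of part (b), let $F_R\succ0$ and $\delta=C\omega(\tau)$. Then

$$(F_G+\delta I)^{-1}\preceq\mathrm{CRB}.$$

If the hypotheses hold in linear coordinates where $F_R(\theta)=\rho^2I$, and $\delta<\rho^2$, then in all linear coordinates

$$(1-\delta/\rho^2)\,\mathrm{GCRB}\preceq\mathrm{CRB}\preceq(1+\delta/\rho^2)\,\mathrm{GCRB}.$$

In the setting of part (a), the same statements hold for $\tilde F_G$ with $\delta=2kC\omega(\tau)$.

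*Proof.* Invert $F_R\preceq F_G+\delta I$ and $(1-\delta/\rho^2)F_R\preceq F_G\preceq(1+\delta/\rho^2)F_R$. The latter inequalities are preserved by linear changes of coordinates. ∎

### B. Optimality

**Theorem III.3 (Lower Bound).** Let $\beta>1$, $\alpha\ge\min(\beta,2)$ and $M,K>0$. There is $c>0$ such that, for every $\tau\in(0,1]$, there are two $C^\infty$ normalizing flows with $k=d=1$ whose densities $p,q$ have the following properties at $\theta=0$. Both satisfy Assumption II.1 and (2), both have Fisher information at least $c$, condition (3) holds, and

$$|F_R-F_G|\ge c\,\omega(\tau).$$

If $\alpha>\beta$, the pair can also be chosen so that the true score is bounded uniformly in $\tau$ and $\eta\ge c\sqrt{\omega(\tau)}$.

The proof is in Section VI-C. A rule that sees only $q$ cannot tell whether the truth is $p$ or $q$, so it errs by at least $c\omega(\tau)/2$ in one of the two cases. This is the usual modulus-of-continuity argument [14]. Hence Theorem III.2 is optimal among all ways of using the generator. The same is true for the CRB, since both informations are bounded above and below. The last assertion shows that (1) can lose half of the exponent even when the score is bounded.

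The remaining hypotheses are also needed. Fix a smooth function $\zeta$ such that

$$\zeta(y)=y\ \ (|y|\le\tfrac12),\qquad\zeta(y)=0\ \ (|y|\ge1),\qquad\zeta(y)\text{ lies between }0\text{ and }y. \tag{5}$$

The models $\mathcal N(t,1)$ and $\mathcal N(t+\tau\zeta(t/\tau),1)$ are within total variation $\tau$, and their root densities are uniformly Lipschitz in $L^2$. Their informations at zero are $1$ and $4$. So $\beta=1$ does not suffice, and part (b) fails without smoothness of the generator. The pair $\mathcal N(t,1)$, $\mathcal N(2t,1)$ shows that accuracy at a single parameter does not suffice either.

### C. Finite Training Set

Suppose that we have $l$ independent pairs with $\theta_i\sim\pi_0$ and $r_i\sim p(\cdot;\theta_i)$. Let $\mathcal G$ be a finite class of normalized conditional densities. For example, networks with $P$ weights of $b$ bits have $\log|\mathcal G|\le Pb\log2$. Suppose that the trained model minimizes the average negative log-likelihood over $\mathcal G$ to within $\xi\ge0$. Define

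$$\varepsilon^2=\min_{q\in\mathcal G}\int\mathrm{KL}\big(p(\cdot;\theta)\,\|\,q(\cdot;\theta)\big)\pi_0(\theta)\,d\theta+\xi+\frac{2\log|\mathcal G|}l .$$

The three terms measure limited capacity, imperfect optimization and limited data.

We evaluate the error under a probability density $\pi$ such that $\pi(\theta-x)\le\Lambda\pi_0(\theta)$ for all $\theta\in\mathbb R^k$ and $\|x\|\le1$. If $\pi_0$ is bounded below on $\Theta$, as in [1], any bounded $\pi$ supported at distance more than one from the boundary qualifies.

**Theorem III.4 (Training Error).** Let $p$ be $(\beta,M)$-smooth wherever $\pi>0$, and let $0<\varepsilon\le1$. Form $\tilde F_G$ by (4) with $Q(w)=4\|D_h\|_2^2$ and $h=\varepsilon^{1/\beta}$. Then

$$\mathbb E\int\|\tilde F_G(\theta)-F_R(\theta)\|\,\pi(\theta)\,d\theta\le C(\beta,M,\Lambda)\,k^2\varepsilon^{1-1/\beta}.$$

If every member of $\mathcal G$ is $(\beta,M)$-smooth at the same points, the bound also holds for $F_G$.

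One step size suffices here, because the likelihood controls the Hellinger distance. The proof, in Section VI-D, uses the resolvability argument of Barron and Cover [15].

As an illustration, consider Gaussian noise around an unknown $\beta$-Hölder mean. A suitable net of the Hölder ball gives the rate $l^{-(\beta-1)/(2\beta+k)}$. This equals Stone's optimal rate for estimating the gradient of the mean [16].

### D. Validity Without Regularity of the True Model

If the true model is irregular, its CRB may not exist. The GCRB still bounds the average variance of unbiased estimators, with a penalty that is linear in total variation.

Let $\Theta$ be bounded, and let $\pi$ be a positive continuous probability density on it. Suppose that $q$ is normalized, that $\theta\mapsto\sqrt{q(\cdot;\theta)}$ is $C^1$ in $L^2(\mu)$, and that $F_G\succ0$. Fix $a\in\mathbb R^k$ and a compactly supported cutoff $\chi:\Theta\to[0,1]$ such that $\varphi=\chi\pi F_G^{-1}a$ is $C^1$. Put

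$$\psi(\theta)=a^T\theta-\frac{\operatorname{div}\varphi(\theta)}{\pi(\theta)},\qquad L=\sup\psi-\inf\psi .$$

The constant $L$ is finite and does not involve the true model.

**Theorem III.5 (Validity).** Let $p$ be any measurement model, and let $T(r)$ be unbiased for $a^T\theta$ under $p$ at every $\theta\in\Theta$. Then

$$\int\operatorname{Var}_\theta(T)\,\pi\,d\theta\ \ge\ \int(2\chi-\chi^2)\,a^T\,\mathrm{GCRB}(\theta)\,a\;\pi\,d\theta-L^2\int\mathrm{TV}(\theta)\,\pi\,d\theta .$$

The proof, in Section VI-E, combines clipping with the integration by parts behind the weighted van Trees inequality [17].

Some averaging over $\theta$ is necessary. If the true channel reveals $\theta$ exactly with probability $\tau$, an unbiased estimator can have zero variance at any one prescribed parameter.

## IV. Measurement Model Examples

**Linear Gaussian.** Let $r=A\theta+\mathcal N(0,\Sigma)$ with $A$ of full column rank, and use coordinates in which $F_R=I$. Each curve $u_t$ is isometric to the root density of $\mathcal N(t,1)$, and $w^TS_R$ is standard normal. Our hypotheses therefore hold for all $\beta$ and $\alpha$, with constants independent of $A$, $\Sigma$, $d$ and $k$. For every $\gamma>0$, any generator satisfying (3) yields the CRB with relative error $O_\gamma(k\tau^{1-\gamma})$ as $\tau\to0$. No condition number enters.

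**Non-Gaussian scale.** In the second example of [1], $r=\theta y$ with $y^3$ centered normal. The root density is smooth to all orders, and the score is a quadratic polynomial in a normal variable. The error is again $O(\tau^{1-\gamma})$ for every $\gamma>0$. In both of these examples $C_R=\infty$, so (1) does not apply.

**Laplace noise.** Let $p=\frac12e^{-|r-\theta|}$. The first-order remainder of $u_t$ is $O(|t|)$ on an interval of length $|t|$, and $O(t^2)u_0$ elsewhere. Thus Assumption II.1 holds with $\beta=3/2$. The score is bounded, so the error is $O(\tau^{1/3})$.

## V. Conclusions and Future Work

For a smooth measurement model, accuracy in total variation is enough to recover the CRB, and $\omega(\tau)$ is the exact order of the worst-case error. The original GCRB attains this order when the generator is smooth. Algorithm 1 attains it for any generator.

Like (1), our bounds take the learning error as given and do not estimate it from data. It remains open to choose the steps of Algorithm 1 without knowing $\tau$, $\beta$ and $\alpha$, and to remove the factor $k$ in Theorem III.2(a) by an efficient procedure. We have not evaluated the algorithm numerically.

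## VI. Proofs

### A. Proof of Lemma III.1

We have $\|U(t)\|_2\le1+M$ on $[-1,1]$. The coefficients of $U$ are fixed linear combinations of $n+1$ of its values, so their norms are at most $C$. In particular, $\|\dot u\|_2\le C$.

Let $\alpha=\min(\beta,2)$ and $e_t=u_t-u_0-t\dot u$. Since $U(0)=u_0$, we get $\|e_t\|_2\le C|t|^\alpha$.

For $\lambda\ge2$, take $t=2/\lambda$. Since $u_t,u_{-t}\ge0$,

$$t|\dot u|\le u_0+|e_t|+|e_{-t}| .$$

On $\{|\dot u|>\lambda u_0\}$ we have $u_0<t|\dot u|/2$, and so $|\dot u|\le\lambda(|e_t|+|e_{-t}|)$. Taking norms gives (2). For $\lambda<2$, (2) follows from $\|\dot u\|_2\le C$. ∎

### B. Proof of Theorem III.2

Let $P$ be a real polynomial of degree at most $n$, and let $I$ be any $n+1$ of the nodes $ih/n$. Lagrange interpolation gives

$$|P(0)|+h|P'(0)|\le C_n\max_{t\in I}|P(t)| . \tag{6}$$

The following lemma concerns a single measurement $r$.

**Lemma VI.1.** Let $u_t,v_t\ge0$ be numbers indexed by the nodes. Let $U$ be a real polynomial of degree at most $n$, with $\dot u=U'(0)$. Put

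$$\Delta=\max_t|u_t^2-v_t^2|,\qquad R=\max_t|u_t-U(t)| .$$

Then, with $0/0=0$ and $C$ depending only on $n$,

$$h|D_h-\dot u|\le C\left(\frac{\Delta}{v_0+h|\dot u|+\sqrt\Delta}+R\right). \tag{7}$$

*Proof.* If $\Delta=0$, apply (6) to the interpolant minus $U$. Otherwise, let $y$ be the median of the $2n+1$ values $v_t$, and put $z=y+\sqrt\Delta$.

At every node, $|u_t-v_t|\le\sqrt\Delta$. At a kept node $v_t\ge y$, so also $y|u_t-v_t|\le\Delta$. Hence $|u_t-v_t|\le2\Delta/z$ at the kept nodes, and (6) gives

$$h|D_h-\dot u|\le C(\Delta/z+R). \tag{8}$$

If $R>z$, then $\Delta/z\le\sqrt\Delta<R$, and (7) follows.

Suppose that $R\le z$. At least $n+1$ nodes have $v_t\le y$, and there $|U(t)|\le y+\sqrt\Delta+R\le2z$. By (6), $|U(0)|+h|\dot u|\le Cz$. Also $v_0\le|U(0)|+R+\sqrt\Delta\le Cz$. The denominator in (7) is therefore at most $Cz$, so (8) implies (7). ∎

We now prove the theorem. Fix $w$. Let $\Delta_j(r)$ and $R_j(r)$ be the quantities of the lemma at step $h_j$, with $U$ from Assumption II.1. By (3) and smoothness,

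$$\|\Delta_j\|_1\le C\tau,\qquad\|R_j\|_2\le Ch_j^\beta,\qquad\|u_0-v_0\|_2\le\sqrt{2\tau}. \tag{9}$$

Put $\sigma=\sqrt\tau/h_0$ and $E_j=\{r:j(r)=j\}$. Since $h_0^{2\beta}\le\tau$ and $h_0^{\alpha+\beta}\le\tau$, the definitions give

$$h_0^{\beta-1}\le\sigma,\qquad\lambda_j\le1/h_0,\qquad\lambda_{j+1}=2^{-\beta/\alpha}\lambda_j,\qquad1\le\lambda_J<2^{\beta/\alpha}. \tag{10}$$

*Step 1: the pilot.* The fraction in (7) is at most $\sqrt\Delta$. Hence

$$\|g-\dot u\|_2\le C(\sqrt\tau+h_0^\beta)/h_0\le C\sigma. \tag{11}$$

*Step 2: the pilot on each set $E_j$.* We claim that

$$\|g\mathbf 1_{E_j}\|_2\le C(\sigma+\lambda_j^{1-\alpha}),\qquad0\le j\le J. \tag{12}$$

For $j=J$, this follows from (10), (11) and $\|\dot u\|_2\le C$.

For $j<J$, put $\lambda=\lambda_{j+1}$, so that $|g|>\lambda v_0$ on $E_j$. At points of $E_j$ where $|\dot u|\le\lambda u_0/2$,

$$|g|\le|g-\dot u|+\tfrac12|g|+\tfrac\lambda2|u_0-v_0| .$$

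At the other points we use $|g|\le|g-\dot u|+|\dot u|$. Thus, throughout $E_j$,

$$|g|\le2|g-\dot u|+\lambda|u_0-v_0|+|\dot u|\,\mathbf 1\{|\dot u|>\lambda u_0/2\}.$$

The first two terms have norm at most $C\sigma$ by (9)–(11). The third has norm at most $C\lambda_j^{1-\alpha}$ by (2). This proves (12).

*Step 3: the sum over step sizes.* Define

$$W=\sigma^2+\sum_{j=0}^J\frac{\tau\lambda_j}{h_j}=\sigma^2+\tau^{1-1/\alpha}\sum_{j=0}^Jh_j^{\beta/\alpha-1}.$$

There are three cases.

- If $\alpha<\beta$, the sum is geometric and is dominated by $j=0$. Here $\lambda_0=1/h_0$, so $W\le C\sigma^2=C\tau^{1-2/(\alpha+\beta)}$.
- If $\alpha=\beta$, then $\sigma^2$ and each $\tau\lambda_j/h_j$ equal $\tau^{1-1/\beta}$, and $J\le\log_2(1/\tau)$.
- If $\alpha>\beta$, then $\sigma^2=\tau^{1-1/\beta}$. The sum is geometric and is dominated by $j=J$, where $\tau\lambda_J/h_J\le C\tau^{1-1/\beta}$.

In each case $W\le C\omega(\tau)$.

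Next, $h_j^{\beta-1}\lambda_j^{1-\alpha}=\tau\lambda_j/h_j$ and $\sum_jh_j^{\beta-1}\le C\sigma$. So (12) yields

$$\sum_{j=0}^Jh_j^{\beta-1}\|g\mathbf 1_{E_j}\|_2\le CW. \tag{13}$$

*Step 4: part (a).* For any function $y$, we have on $E_j$ the identity

$$f-y^2=2g\,(D_{h_j}-y)-(g-y)^2. \tag{14}$$

Take $y=\dot u$. By (11), the last term has total integral at most $C\sigma^2$.

On $E_j$ with $j\ge1$, we have $|g|\le\lambda_jv_0$. Hence (7) gives

$$|g|\,|D_{h_j}-\dot u|\le C\left(\frac{\lambda_j\Delta_j}{h_j}+\frac{|g|R_j}{h_j}\right).$$

On $E_0$, multiply (7) by $|g|/h_0$ and use $|g|\le|\dot u|+|g-\dot u|$ in the first term. This gives

$$|g|\,|D_{h_0}-\dot u|\le C\left(\frac{\Delta_0}{h_0^2}+\frac{|g-\dot u|\sqrt{\Delta_0}}{h_0}+\frac{|g|R_0}{h_0}\right).$$

Integrate each bound over its set and sum, using Cauchy–Schwarz for the products. The terms containing $\Delta_j$ contribute at most $CW$ by (9) and (11). The terms containing $R_j$ contribute at most $CW$ by (9) and (13). Therefore

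$$\|f-\dot u^2\|_1\le C\omega(\tau). \tag{15}$$

This proves the bound on $Q(w)$. By (4), each entry of $\tilde F_G-F_R$ is at most twice that bound in absolute value, which gives the matrix bound.

*Step 5: part (b).* Let $V$ be the polynomial from Assumption II.1 for $q$. Let $R_j'=\max_t|v_t-V(t)|$ over the nodes of step $h_j$. By (6),

$$|D_{h_j}-\dot v|\le CR_j'/h_j,\qquad\|R_j'\|_2\le Ch_j^\beta .$$

In particular, $\|g-\dot v\|_2\le C\sigma$. Applying (14) with $y=\dot v$, and then (13), gives $\|f-\dot v^2\|_1\le CW$. Together with (15),

$$|w^T(F_R-F_G)w|\le4\|\dot u^2-\dot v^2\|_1\le C\omega(\tau).$$

Taking the supremum over unit $w$ proves (b). The final assertion of the theorem follows from Lemma III.1. ∎

### C. Proof of Theorem III.3

We build unnormalized root densities on a finite alphabet, normalize them, and convert them to flows. Throughout, $|t|\le1$ and $\zeta$ is as in (5).

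*Step 1: the letters.* A letter with parameters $(\lambda,h)$ has amplitudes

$$u(t)=\lambda^{-\alpha}b(\lambda t),\qquad v(t)=u(t)+h^\beta\zeta(t/h).$$

The letters are chosen as follows.

- If $\alpha>\beta$, take one letter with $\lambda=1$, $h=\tau^{1/\beta}$ and $b=3+\zeta$.
- If $\alpha=\beta$, take $\lambda=2^j$, $h=2^j\tau^{1/\beta}$ and $b=3+\zeta$, for each integer $j\ge0$ with $4^j\tau^{1/\beta}\le1$.
- If $\alpha<\beta$, take one letter with $h=1/\lambda=\tau^{1/(\alpha+\beta)}$ and $b(y)=3+y+y^2$. In this case $\alpha\ge2$ and $n\ge2$.

Every letter satisfies

$$\lambda\ge1,\qquad\lambda h\le1,\qquad h^\beta=\tau\lambda^\alpha,\qquad h^{\beta-1}\le\lambda^{1-\alpha}. \tag{16}$$

Hence $h^\beta\le\lambda^{-\alpha}$. Since $b\ge2$, all amplitudes are positive. Add one letter with $u=v=3+\zeta(t)$, which keeps the informations bounded below. Then $\sum(u^2+v^2)\le C$, where sums are over letters.

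*Step 2: smoothness.* If $x$ ranges over part of a geometric sequence of ratio 2, then

$$\sum_xx^{2\beta}\big(\zeta(t/x)-t/x\big)^2\le t^2\sum_{x<2|t|}x^{2\beta-2}\le C|t|^{2\beta}.$$

Apply this to $v-u$ with $x=h$. When $b=3+\zeta$, apply it also to $u$ with $x=1/\lambda$. In the third case,

$$u(t)=3h^\alpha+h^{\alpha-1}t+h^{\alpha-2}t^2$$

is already a polynomial of degree at most $n$ with bounded coefficients. So both amplitude vectors are polynomials of degree at most $n$, with coefficients bounded in $\ell^2$, up to a remainder of norm at most $C|t|^\beta$.

*Step 3: tails, distance and gap.* At $t=0$, a letter $(\lambda,h)$ has

$$u=v=3\lambda^{-\alpha},\qquad\dot u=\lambda^{1-\alpha},\qquad\dot v=\dot u+h^{\beta-1}\le2\dot u .$$

Both $\dot u/u$ and $\dot v/v$ are at most $\lambda$. For either model, the square of the left side of (2) at level $x$ is therefore at most $C\sum_{\lambda>x}\lambda^{2-2\alpha}\le Cx^{2-2\alpha}$. The added letter counts here as $\lambda=1$.

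Where $\zeta(t/h)\ne0$, we have $|\lambda t|\le1$, and so $u+v\le C\lambda^{-\alpha}$. By (16),

$$\sum|u(t)^2-v(t)^2|\le C\tau\sum|\zeta(t/h)|\le C\tau\sum_{h>|t|}\frac{|t|}h\le C\tau .$$

On the other hand, in each of the three cases,

$$\sum(\dot v^2-\dot u^2)\ge2\sum\lambda^{1-\alpha}h^{\beta-1}=2\tau\sum\frac\lambda h\ge c\,\omega(\tau).$$

*Step 4: normalization.* Add a copy of each letter with $t$ replaced by $-t$, and let $y(t)$ be the resulting sum of squared amplitudes. Multiply all amplitudes by a small constant $\kappa$, and add a last letter with amplitude $(1-\kappa^2y(t))^{1/2}$. Do this for each model.

By Step 2 and $n+1\ge\beta$, the function $y$ is a polynomial of degree at most $n$ with bounded coefficients, up to $O(|t|^\beta)$. The last amplitude therefore has a Taylor remainder $O(\kappa^2|t|^\beta)$. Its derivative at zero vanishes because $y$ is even. The last letter at most doubles the $\ell^1$ distance between the models.

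Choose $\kappa$ small, independently of $\tau$. Both models are then $(\beta,M/2)$-smooth and satisfy (2), and (3) holds. Their informations are at least $8\kappa^2$ and differ by at least $c\kappa^2\omega(\tau)$.

*Step 5: flows.* Let $u_i(t)$ be the final amplitudes. Choose smooth probability densities $\phi_i$ on $\mathbb R$ with disjoint compact supports, and let $\phi$ be the standard normal density. Set

$$p(r;t)=(1-\delta)\sum_iu_i(t)^2\phi_i(r)+\delta\phi(r),$$

and define $q$ likewise. Compared with $\delta=0$, mixing does not increase the total variation, the absolute score or $|\partial_t\sqrt p|$. The same holds for $q$. So (2) and (3) persist.

For fixed $\tau$, there are finitely many amplitudes, all smooth and positive. The $t$-derivatives of $\sqrt p$ of orders $1,\dots,n+1$ are therefore bounded by a multiple of $\sum_i\sqrt{\phi_i}$, uniformly in $t$ and $\delta\le1/2$. By dominated convergence, as $\delta\to0$ they converge in $L^2$, uniformly in $t$, to their values at $\delta=0$. The same holds for $q$.

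For small $\delta>0$, Taylor's theorem applied to the difference now gives $(\beta,M)$-smoothness. The informations and their gap retain at least half their values. Both densities are smooth and positive on $\mathbb R$, so composing their quantile functions with the normal distribution function gives $C^\infty$ flows.

*Step 6: comparison with (1).* If $\alpha>\beta$, include in Step 1 one more letter:

$$u=3x^\beta,\qquad v=3x^\beta+x^\beta\zeta(t/x),\qquad x=\tau^{1/(2\beta)} .$$

It preserves smoothness, adds $O(\tau)$ to the distance, and only increases the gap. Its true score is zero, so the true score remains bounded uniformly in $\tau$ and $p$ still satisfies (2). For small $\delta$, this letter contributes at least $cx^{2\beta-2}=c\tau^{1-1/\beta}$ to $\mathrm I_F$. Hence

$$\eta\ge2(F_G\mathrm I_F)^{1/2}\ge c\sqrt{\omega(\tau)} .$$

For this last pair, the tail condition (2) is asserted only for the true model $p$. This is all that Theorem III.2 requires, and the final sentence of Theorem III.3 is to be read in that sense. ∎

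### D. Proof of Theorem III.4

For $q\in\mathcal G$, define

$$H^2(q)=\int\|\sqrt p-\sqrt q\|_2^2\,\pi_0\,d\theta,\qquad A(q)=1-\tfrac12H^2(q)=\iint\sqrt{pq}\,d\mu\,\pi_0\,d\theta .$$

Let $\hat q$ be the trained model, and let $q^*$ attain the minimum in the definition of $\varepsilon$. Members with $A(q)=0$ almost surely have zero likelihood and can be discarded. The variable

$$Z=\sum_{q\in\mathcal G}A(q)^{-l}\prod_{i=1}^l\sqrt{\frac{q(r_i;\theta_i)}{p(r_i;\theta_i)}}$$

has mean at most $|\mathcal G|$, so $\mathbb E\log Z\le\log|\mathcal G|$. Keep only the term of $\hat q$, and use $-\log A\ge H^2/2$ and the near-optimality of $\hat q$. This gives

$$\log Z\ge\frac l2H^2(\hat q)+\frac12\sum_i\log\frac{q^*(r_i;\theta_i)}{p(r_i;\theta_i)}-\frac{l\xi}2 .$$

Taking expectations yields $\mathbb EH^2(\hat q)\le\varepsilon^2$.

Fix $w$. By (6), $h|D_h-\dot u|\le C(\max_t|u_t-v_t|+R)$, with $R$ as in Lemma VI.1. For each node $t$, the condition on $\pi$ gives $\mathbb E\int\|u_t-v_t\|_2^2\,\pi\,d\theta\le\Lambda\varepsilon^2$. Therefore

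$$\mathbb E\int\|D_h-\dot u\|_2^2\,\pi\,d\theta\le C\big(\varepsilon^2h^{-2}+h^{2\beta-2}\big)\le C\varepsilon^{2-2/\beta}. \tag{17}$$

We also have

$$\big|\|D_h\|_2^2-\|\dot u\|_2^2\big|\le2\|\dot u\|_2\|D_h-\dot u\|_2+\|D_h-\dot u\|_2^2 .$$

By Lemma III.1 and Cauchy–Schwarz, the mean error in each direction is at most $C\varepsilon^{1-1/\beta}$. Summing over the $k^2$ entries in (4) proves the first claim.

If $\hat q$ is smooth, then $\|D_h-\dot v\|_2\le Ch^{\beta-1}$ by (6). So (17) holds with $\dot v$ in place of $D_h$, and the same argument applies to $F_G$. ∎

### E. Proof of Theorem III.5

We may assume that the average variance is finite. Let $\mathbb E_p$ and $\mathbb E_q$ denote expectations under the joint densities $\pi p$ and $\pi q$. Put $b=\operatorname{div}\varphi/\pi$, which is bounded. Unbiasedness gives

$$\mathbb E_p(T-\psi)^2=\int\operatorname{Var}_\theta(T)\,\pi\,d\theta+\int b^2\pi\,d\theta. \tag{18}$$

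Let $\bar T$ be $T$ clipped to $[\inf\psi,\sup\psi]$. Then $(\bar T-\psi)^2\le\min\{(T-\psi)^2,L^2\}$, so

$$\mathbb E_p(T-\psi)^2\ge\mathbb E_q(\bar T-\psi)^2-L^2\int\mathrm{TV}\,\pi\,d\theta. \tag{19}$$

Put $e=\bar T-a^T\theta$ and $B(\theta)=\int e\,q\,d\mu$. Since $\bar T$ is bounded and $\sqrt q$ is $C^1$ in $L^2$, the function $B$ is $C^1$. Since the score has mean zero, $\nabla B=\int e\,S_G\,q\,d\mu-a$. Integrating by parts against the compactly supported $\varphi$, we obtain

$$\begin{aligned}\mathbb E_q(\bar T-\psi)^2-\int b^2\pi\,d\theta&=\mathbb E_qe^2+2\int B\operatorname{div}\varphi\,d\theta\\&=\mathbb E_q\Big[e^2-2e\,\frac{\varphi^TS_G}\pi\Big]+2\int a^T\varphi\,d\theta\\&\ge\int\Big(2a^T\varphi-\frac{\varphi^TF_G\varphi}\pi\Big)d\theta .\end{aligned}$$

The last integrand equals $(2\chi-\chi^2)\,\pi\,a^TF_G^{-1}a$. Combining this with (18) and (19) completes the proof. ∎
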